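# A Short Proof of Asymptotic Optimality for a Stochastic Capacity Expansion Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed & Sahinidis (2003) gave a linear programming based heuristic for multi-stage stochastic capacity expansion with fixed charges, and showed that its error per period almost surely tends to zero as the horizon $n$ grows. We derive their theorem from one counting lemma and the Cauchy–Schwarz inequality. Their three distributional cases are replaced by one weaker hypothesis: demands and acquisition costs have uniformly bounded second moments. As in the original argument, instances are feasible, expansion limits lie between positive constants, the linear programming solution buys no superfluous capacity, and the scenario tree is fitted to a fixed number of sample paths. The proof gives an almost sure total error of $O(n^{3/4+\varepsilon})$. It also shows that the error per period vanishes with $O(n^\gamma)$ sample paths for any $\gamma<1/3$. An example shows that the theorem fails if the number of paths may grow arbitrarily fast.

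## 1 Introduction

A firm that expands its facilities must weigh the fixed charge of each expansion against the risk of buying capacity that it will never use. Quantitative studies of this trade-off under random demand go back to Manne (1961). Later models describe the uncertainty by scenarios, with the expansions either fixed in advance (Eppen, Martin & Schrage 1989) or revised as information arrives (Ahmed, King & Parija 2003). With fixed charges, the second choice leads to a multi-stage stochastic integer program, for which heuristics with guarantees are of interest.

For deterministic problems, Liu & Sahinidis (1997) and Ahmed & Sahinidis (2000) analyzed heuristics that move the capacity bought by the linear programming (LP) relaxation to earlier periods. Ahmed & Sahinidis (2003) carried this method over to scenario trees. Their main result, Theorem 4.6, states that the error of the heuristic on an $n$-period random instance is almost surely $o(n)$. Its proof estimates the errors of two successive modifications of the LP solution. Both estimates rest on two lemmas from extreme value theory, combined differently for different classes of distributions. A dual LP solution then gives a statement about the relative error.

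Asymptotically optimal schemes have since been obtained by Huang & Ahmed (2009), Taghavi & Huang (2015) and Yu & Shen (2024). These are different algorithms, for models in which capacity is bought in integer units. We know of no other proof of the theorem of Ahmed & Sahinidis.

In this paper, we prove that theorem, for the same heuristic, by showing that the *entire* acquisition cost of the final solution is $o(n)$. The number of expansions is bounded in terms of the peak demand. This idea is due to Ahmed & Sahinidis (2003, inequality (12) and Proposition 4.5), and we apply it directly to the final solution. The Cauchy–Schwarz inequality then bounds the error by a constant times $V^{3/4}$, where $V$ is a sum of squares of the sampled data. Since the exponent is less than one, a crude estimate of $V$ suffices. The only probabilistic fact needed is that a non-negative series with finite expectation converges almost surely. Extreme value theory, independence, the division into cases and LP duality all drop out, and a rate of convergence results.

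Two conventions of the original argument are made explicit here. First, the LP solution buys no superfluous capacity, which is automatic unless capacity is free. Second, the number of sample paths behind the tree is fixed as $n$ grows. We relax the latter to $O(n^\gamma)$ paths with $\gamma<1/3$, and show that neither convention can simply be dropped.

Section 2 states the model. Section 3 describes the heuristic and bounds its error on a given instance. Section 4 proves the theorem. Section 5, which the proof does not use, examines the two conventions.

## 2 Problem Statement

There are finite sets $\mathcal I$ of facilities and $\mathcal J$ of product families, and periods $t=1,\dots,n$. Facility $i$ can make the families in $\mathcal J_i$, and family $j$ can be made by the facilities in $\mathcal I_j$. The scenarios $s=1,\dots,S$ are the root-to-leaf paths of a tree, with probabilities $p^s>0$. The *bundle* $B_t(s)$ is the set of scenarios that share the period-$t$ node of $s$. Thus $B_t(s)\subseteq B_\tau(s)$ for $\tau\le t$.

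The parameters, all non-negative, are:

- $\alpha_{it}^s$ and $\beta_{it}^s$, the unit and fixed acquisition costs;
- $\delta_{ijt}^s$, the unit allocation cost;
- $d_{jt}^s$, the demand;
- $\mu_{ij}>0$, the yield;
- $U_{it}>0$, the expansion limit;
- $X_{i0}$, the initial capacity, which may be infinite.

The variables are the acquisitions $X_{it}^s$, the expansion indicators $Y_{it}^s$ and the allocations $W_{ijt}^s$. The problem is

$$
\text{(SCAP)}:\qquad \min\ \sum_{s}p^s\sum_{t}\sum_{i}\Big(\alpha_{it}^sX_{it}^s+\beta_{it}^sY_{it}^s+\sum_{j\in\mathcal J_i}\delta_{ijt}^sW_{ijt}^s\Big)
$$

subject to the following, for all indices:

$$0\le X_{it}^s\le U_{it}Y_{it}^s,\qquad Y_{it}^s\in\{0,1\},\tag{1}$$

$$\sum_{j\in\mathcal J_i}W_{ijt}^s\le X_{i0}+\sum_{\tau\le t}X_{i\tau}^s,\tag{2}$$

$$\sum_{i\in\mathcal I_j}\mu_{ij}W_{ijt}^s=d_{jt}^s,\qquad W_{ijt}^s\ge0,\tag{3}$$

$$(X_{it}^r,Y_{it}^r,W_{ijt}^r)=(X_{it}^s,Y_{it}^s,W_{ijt}^s)\qquad\text{for } r\in B_t(s).\tag{4}$$

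We consider only feasible instances. The optimal value is $z_n^{IP}$. The optimal value of the LP relaxation, in which $0\le Y_{it}^s\le1$, is $z_n^{LP}$. We write $\underline\mu=\min\mu_{ij}$, and let $\underline U$ and $\overline U$ satisfy $0<\underline U\le U_{it}\le\overline U<\infty$ for all $i,t$.

## 3 The Approximation Scheme

### 3.1 Constructing a feasible solution

The heuristic of Ahmed & Sahinidis (2003) has three phases.

**I. Relaxation.** Find an optimal solution $(\overline X,\overline Y,\overline W)$ of the LP relaxation.

This solution is understood to buy *no superfluous capacity*: no acquisition at a node can be lowered without losing feasibility. If all $\alpha_{it}^s+\beta_{it}^s>0$, every optimal solution has this property, because lowering $X$ by $\eta$ allows $Y$ to be lowered by $\eta/U_{it}$. If some capacity is free, the property is a rule for breaking ties.

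**II. Shifting.** For each $i$ and $s$, let $C_i^s=\sum_t\overline X_{it}^s$ and $T_i^s=\{t:\overline Y_{it}^s>0\}$. Redistribute $C_i^s$ over $T_i^s$, filling the earliest periods first:

$$
\underline X_{it}^s=\min\Big\{U_{it},\ C_i^s-\sum_{\tau<t}\underline X_{i\tau}^s\Big\}\quad\text{for }t\in T_i^s,\qquad \underline X_{it}^s=0\quad\text{otherwise.}\tag{5}
$$

**III. Bundling.** Set $\widehat X_{it}^s=\max_{r\in B_t(s)}\underline X_{it}^r$. Set $\widehat Y_{it}^s=1$ if $\widehat X_{it}^s>0$, and $\widehat Y_{it}^s=0$ otherwise. Return $(\widehat X,\widehat Y,\overline W)$, whose cost is denoted by $z_n^H$.

Formula (5) is the result of the original shifting loop, in which each period of $T_i^s$ draws capacity from later periods until it is full or none remains. The original also stops after Phase I if $\overline Y$ is integral. The error is then zero, so we may ignore this case.

The returned solution is feasible. Constraints (1), (3) and (4) hold by construction. Constraint (2) holds because (5) gives

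$$
\sum_{\tau\le t}\widehat X_{i\tau}^s\ \ge\ \sum_{\tau\le t}\underline X_{i\tau}^s\ =\ \min\Big\{C_i^s,\sum_{\tau\in T_i^s,\ \tau\le t}U_{i\tau}\Big\}\ \ge\ \sum_{\tau\le t}\overline X_{i\tau}^s .
$$

### 3.2 Bounding the error

Define

$$
D=\frac1{\underline\mu}\max_{s,t}\sum_j d_{jt}^s,\qquad Q=\sum_{s,i,t}p^s\big(\alpha_{it}^sU_{it}+\beta_{it}^s\big)^2 .
$$

By (3), the left side of (2) never exceeds $D$.

**Lemma 3.1** *For every facility $i$ and scenario $s$, $\ \sum_t\widehat Y_{it}^s\le 1+D/\underline U$.*

**Proof:** We omit the index $i$. First, $C^r\le D$ for every scenario $r$. Otherwise, take the first $t$ with $\sum_{\tau\le t}\overline X_\tau^r>D$. By (4), the terms of this sum are common to all scenarios in $B_t(r)$. Lowering $\overline X_t$ on that bundle until the sum equals $D$ preserves feasibility, so Phase I would have bought superfluous capacity.

Now let $t_1<\dots<t_q$ be the periods with $\widehat Y_t^s=1$, and assume $q\ge1$. Choose $r\in B_{t_q}(s)$ with $\underline X_{t_q}^r>0$, and let $h<q$. Some scenario in $B_{t_h}(s)$ receives capacity at $t_h$ in Phase II. By (4), $\overline Y_{t_h}$ is therefore positive throughout that bundle. The bundle contains $r$, so $t_h\in T^r$. Since Phase II still had capacity to place in scenario $r$ at time $t_q$, it filled period $t_h$, that is, $\underline X_{t_h}^r=U_{t_h}$. Summing over $h<q$ gives $(q-1)\underline U\le C^r\le D$. □

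**Proposition 3.2** $\quad 0\le z_n^H-z_n^{IP}\le\sqrt{|\mathcal I|\,(1+D/\underline U)\,Q}$.

**Proof:** We have $z_n^{LP}\le z_n^{IP}\le z_n^H$. The heuristic keeps the LP allocations, whose cost is at most $z_n^{LP}$. Its error is therefore at most its acquisition cost. By (1) and the Cauchy–Schwarz inequality,

$$
z_n^H-z_n^{IP}\ \le\ \sum_{s,i,t}p^s\big(\alpha_{it}^sU_{it}+\beta_{it}^s\big)\widehat Y_{it}^s\ \le\ \Big(Q\sum_{s,i,t}p^s\,\widehat Y_{it}^s\Big)^{1/2}.
$$

Now apply Lemma 3.1. □

## 4 Probabilistic Analysis

We now let $n$ grow, keeping $\mathcal I$, $\mathcal J$, the yields, $\underline U$ and $\overline U$ fixed. The data come from random sample paths $k=1,2,\dots$. The tree for horizon $n$ is fitted to the first $n$ periods of the first $N_n$ paths, and the resulting instance is assumed feasible. Let $g_{kt}$ be the largest of $1$ and all the values $d_{jt},\alpha_{it},\beta_{it}$ on path $k$ in period $t$. We use two properties.

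- **(P1)** There is a constant $M$ with $\mathbb E\,g_{kt}^2\le M$ for all $k$ and $t$.
- **(P2)** Each of $d_{jt}^s,\alpha_{it}^s,\beta_{it}^s$ is at most $\max_{k\le N_n}g_{kt}$.

Both hold in the model of Ahmed & Sinahidis (2003). There, the node values at each stage come from discretizing the range of the values sampled at that stage, which gives (P2). The paths are independent copies of a process of one of the following types, with all bounds uniform in $t$.

| | Each demand sequence | Each acquisition cost sequence |
|---|---|---|
| (D1) | i.i.d. with finite second moment | bounded, or i.i.d. with finite second moment |
| (D2) | independent with bounded second moments | bounded |
| (D3) | bounded | bounded, or i.i.d. with finite second moment |

In every case, $g_{kt}^2$ is at most a sum of $1+|\mathcal J|+2|\mathcal I|$ squares with uniformly bounded expectations, which gives (P1).

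The original statement does not mention $N_n$. Its proof treats the paths and scenarios as a fixed finite family, passing the limit in $n$ through a maximum over paths and a sum over scenarios. Its Theorem 4.6 is thus contained in the case of constant $N_n$ below.

**Theorem 4.1** *Assume* (P1) *and* (P2). *For each $\varepsilon>0$ there is an almost surely finite random variable $K$ such that the heuristic of Section 3.1 satisfies*

$$0\le z_n^H-z_n^{IP}\le K\,(nN_n)^{3/4+\varepsilon}\qquad\text{for all }n.$$

*In particular, if $N_n$ is constant, or more generally $N_n=O(n^\gamma)$ with $\gamma<1/3$, then*

$$\lim_{n\to\infty}\frac{z_n^H-z_n^{IP}}{n}=0\qquad\text{with probability }1.$$

**Proof:** Let $V=\sum_{k\le N_n}\sum_{t\le n}g_{kt}^2$, so that $V\ge1$. By (P2),

$$D\le|\mathcal J|\sqrt V/\underline\mu\qquad\text{and}\qquad Q\le|\mathcal I|\,(1+\overline U)^2\,V .$$

Proposition 3.2 then gives $z_n^H-z_n^{IP}\le cV^{3/4}$, where $c$ depends only on $|\mathcal I|,|\mathcal J|,\underline\mu,\underline U,\overline U$.

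We bound $V$ by a weighted series, as is customary in proofs of strong laws. By (P1), the random variable

$$Z=\sum_{k,t\ge1}\frac{g_{kt}^2}{(kt)^{1+\varepsilon}}$$

has finite expectation, so it is almost surely finite. Term by term, $V\le(nN_n)^{1+\varepsilon}Z$. The first claim follows with $K=cZ^{3/4}$. For the second, choose $\varepsilon$ with $(1+\gamma)(3/4+\varepsilon)<1$. □

We also recover the result on the relative error, Corollary 4.9 of Ahmed & Sahinidis (2003), under their two additional assumptions.

**Corollary 4.2** *Assume* (P1), (P2) *and $N_n=O(n^\gamma)$ with $\gamma<1/3$. Suppose that, for all $s$ and $t$, every $\delta_{ijt}^s\ge\mu_{ij}$ and some $d_{jt}^s\ge1$. Then $(z_n^H-z_n^{IP})/z_n^{IP}\to0$ with probability 1.*

**Proof:** By (3), the allocation cost in each scenario and period is at least $\sum_j\sum_{i\in\mathcal I_j}\mu_{ij}W_{ijt}^s=\sum_jd_{jt}^s\ge1$. Hence $z_n^{IP}\ge n$, and Theorem 4.1 applies. □

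## 5 Large Scenario Trees and Free Capacity

### 5.1 Large scenario trees

Under (D1) and (D2), some restriction on the growth of $N_n$ is necessary. We do not claim that the exponent $1/3$ is the best possible.

**Example.** Take one facility and one product, with $X_0=0$, $U_t=2$ and $\mu=\alpha_t=\delta_t=1$. Let $\beta_t=0$ for odd $t$, and let $\beta_{2\ell}=1+1/\ell$. Demands are i.i.d. and equal $a$ with probability $2^{-a}$ for $a=1,2,\dots$. Both (D1) and (D2) hold.

Let $n=2m+1$, with $m$ a positive multiple of $4$. In each period $2\ell+1$ with $1\le\ell\le m$, discretize demand by rounding it down to $1$ or $3\ell+2$. In all other periods, round it down to $1$. This leaves $2^m$ possible demand sequences. Choose $N_n$ so large that all of them occur as sample paths with probability at least $1-2^{-n}$. By the Borel–Cantelli lemma, almost surely the tree has all $2^m$ scenarios for all large $m$. The allocation cost is the same for all feasible solutions, so we omit it.

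Consider the LP relaxation. Every scenario must hold at least $3\ell$ units after period $2\ell$, because a demand of $3\ell+2$ may follow. The odd periods up to then supply at most $2\ell$ units, so

$$Y_2+Y_4+\dots+Y_{2\ell}\ge\ell/2\qquad(1\le\ell\le m).$$

The $\beta_{2\ell}$ are positive and strictly decreasing. Summation by parts therefore shows that, subject to these inequalities, the fixed cost is minimized only when all $Y_{2\ell}=1/2$. The variable cost is at least $\max\{3m,d_n^s\}$. Both bounds are attained in all scenarios by buying $2,1,\dots,2,1$ in the first $2m$ periods, and $2$ more in period $n$ if its demand is high.

Every LP optimum thus has $\overline Y_{2\ell}=1/2$, which forces the purchases $2,1,\dots,2,1$. Phase II then fills the first $3m/2$ periods, and the heuristic pays at least $3m+3m/4$.

On the other hand, it is feasible to buy $2$ units in every odd period and in periods $2,6,10,\dots$. This costs $3m+m/2+O(\log m)$. Consequently,

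$$\limsup_{n\to\infty}\frac{z_n^H-z_n^{IP}}{n}\ge\frac18\qquad\text{with probability }1.\qquad\square$$

When demands are bounded, Proposition 3.2 also handles trees of any size.

**Proposition 5.1** *Assume* (D3) *and* (P2). *Then $z_n^H-z_n^{IP}=O(\sqrt n)$ with probability 1, however fast $N_n$ grows, in either of the following cases:*

*(a) the acquisition costs are bounded;*

*(b) $N_n$ is deterministic and non-decreasing, scenario probabilities are sample frequencies, and the acquisition costs at each node are the averages over the paths through it.*

**Proof:** Since $D$ is bounded, it suffices to show that $Q=O(n)$. For this, we show that $\sum_{s,t}p^s(b_t^s)^2=O(n)$ for each cost sequence $b=\alpha_i$ or $\beta_i$. This is clear if $b$ is bounded. Otherwise we are in case (b), and Jensen's inequality bounds the sum by $N_n^{-1}\sum_{k\le N_n}\sum_{t\le n}b_{kt}^2$, where $b_{kt}$ is the value on path $k$. The $nN_n$ terms are i.i.d. with finite mean, and their index sets are nested. By the strong law of large numbers, this bound is almost surely $O(n)$. □

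### 5.2 Free capacity

Ahmed & Sinahidis (2003) take the absence of superfluous capacity for granted in the proof of their Lemma 4.3. Some such rule is needed when capacity can be free.

Take one facility and one scenario, with zero demand, $U_t=1$, $\beta_t=0$, and $\alpha_t$ alternately $0$ and $1$. One LP optimum has $\overline Y_t=1/2$ throughout and buys half a unit in each free period. Started from this solution, Phase II fills the first $n/4+O(1)$ periods. The heuristic then pays $n/8+O(1)$, although $z_n^{IP}=0$.
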